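# Counting the Pareto optimal flight times for low-thrust rephasing about a rotating asteroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which flight times are Pareto optimal when a low-thrust spacecraft near a uniformly rotating asteroid trades time against propellant. We treat rephasing, where the target is centred on the invariant torus of the initial orbit and this torus has twist. Suppose the torus has two frequencies, with ratio $\alpha$, and the target is a point with phase $\beta$. For almost every $(\alpha,\beta)$ and all large $k$, a Pareto optimal transfer ends in revolution $k$ exactly when $\operatorname{dist}(k\alpha-\beta,\mathbb Z)/k$ is smaller than in every earlier revolution. If $(\alpha,\beta)$ is random with a density, the whole front for a target of radius $\epsilon\to0$ occupies $(6/\pi^2+o(1))\log(1/\epsilon)\log\log(1/\epsilon)$ revolutions, in probability. We also identify the limit law of the cost for a point target. Furthermore, for almost every such problem with a point target and two or three frequencies, the Pareto optimal times have finite total length, and a fixed uniform grid of final times gives the wrong decay exponent for the cost.

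## I. Introduction

Hamilton-Jacobi-Bellman equations can describe all the trade-offs of a multi-objective control problem at once [1]. Vertovec, Ober-Blöbaum and Margellos [2], [3] apply this idea to a spacecraft near a rotating asteroid, with propellant and flight time as the objectives. In [2] a curve of weakly Pareto optimal values is computed on a grid of final times, and the Pareto front is obtained by deleting its dominated points. This raises the question of how much of the curve survives the deletion, and where the survivors lie. The question depends on the rotation of the asteroid. The target is a small ball in the rotating frame, so the orbital phase and the spin phase must be matched at the same instant.

We answer the question for rephasing, in which the spacecraft must reach another point of the invariant torus on which it is coasting. The classical manoeuvre is to burn, drift and burn back. It has been worked out for overflight of a ground site [4], propellant-optimal rephasing on a circular orbit is charted in [5], and rephasing on quasi-periodic tori is solved numerically in [6]. These works provide manoeuvres for given flight times or numbers of revolutions. We are not aware of a result that identifies or counts the non-dominated revolutions.

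Our first step is to prove that the drift manoeuvre is asymptotically optimal among all thrust programs, with an error small enough to decide which of two revolutions is cheaper. For two frequencies and almost all data, this identifies the late part of the front with the successive best approximations of $\alpha$ by shifted fractions $(p+\beta)/k$. For $\beta=0$ these are the classical best approximations of the first kind [8], whose metric theory rests on sums of partial quotients [9], [11]. We prove a counting formula for the shifted case and deduce the size of the front. The limit law of the cost then follows from a theorem of Marklof and Strömbergsson [12]. It is the law that Elkies and McMullen found for $\sqrt j \bmod 1$ [13].

The paper has five sections. Section II sets up the dynamics, the torus and the target. Section III locates the Pareto optimal times. Section IV counts them and draws the consequence for grids, and Section V concludes. Auxiliary proofs are in the appendices.

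## II. Modeling

### A. Equations of motion and state constraints

Let $x=(r,v)\in\mathbb R^{2n}$ be position and velocity in the body-fixed frame. Here $n=3$, or $n=2$ for motion in an invariant equatorial plane. The model of [2] is

$$\dot r=v,\qquad \dot v=\nabla U(r)-2\Omega\times v-\Omega\times(\Omega\times r)+\frac um,\qquad \dot m=-\frac{|u|}{v_{\rm ex}}, \tag{II.1}$$

with a smooth potential $U$ and a constant spin vector $\Omega$ of length $\omega$. A trajectory is admissible if $u$ is measurable, $|u|\le u_{\max}$, $\rho_{\min}\le|r|\le\rho_{\max}$ and $m>m_{\rm dry}$. The initial mass is $m_0>m_{\rm dry}$.

Put $\mathbf a=u/m$ and $\Delta=\int_0^{t_f}|\mathbf a|\,dt$. Since $m(t_f)=m_0e^{-\Delta/v_{\rm ex}}$, minimizing propellant means minimizing the *cost* $\Delta$. Any acceleration with $|\mathbf a|\le u_{\max}/m_0$ and sufficiently small cost respects the bounds on thrust and mass.

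### B. The coasting torus

Write $\mathbb T=\mathbb R/\mathbb Z$, and let $d\in\{2,3\}$.

**Assumption II.1.** There is a torus $\mathcal T$ with $\rho_{\min}<|r|<\rho_{\max}$, and there are smooth coordinates $(\theta,I)\in\mathbb T^d\times\mathbb R^{2n-d}$ near it, such that $\mathcal T=\{I=0\}$ and the initial state is $(0,0)$. In a suitable unit of time, the motion with $u=0$ is

$$\dot\theta=\nu+BI+O(|I|^2),\qquad \dot I=O(|I|^2),\qquad \nu=(1,\alpha), \tag{II.2}$$

with $\alpha\in\mathbb R^{d-1}$ and $B$ constant. With $\Gamma\theta:=(\theta_2,\dots,\theta_d)-\theta_1\alpha$, the matrix $S:=\Gamma B$ maps onto $\mathbb R^{d-1}$.

The last condition is the *twist*: the ratios of the frequencies can be changed by leaving the torus. We call $\alpha$ Diophantine if $|\nu\cdot p|\ge c|p|^{-\varsigma}$ for some $c,\varsigma>0$ and all nonzero $p\in\mathbb Z^d$.

**Proposition II.1.** Assumption II.1 holds in the following cases.

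1. The asteroid is round, $U=\mu/|r|$, and $\omega>0$. The initial orbit is a non-circular, non-degenerate Keplerian ellipse of any inclination, strictly inside the shell. Then $d=2$, and $\alpha$ is the orbital period divided by the spin period.
2. The potential is arbitrary, and the initial state lies on a smooth invariant $n$-torus strictly inside the shell. Coasting on this torus is smoothly conjugate to a Diophantine linear flow, and the torus is non-degenerate in Kolmogorov's or in the isoenergetic sense. Then $d=n$.

The proof is in Appendix A. The tori in the second case are those of KAM theory [14].

With thrust, (II.2) becomes

$$\dot\theta=\nu+BI+O(|I|^2+|\mathbf a|),\qquad \dot I=P(\theta)\mathbf a+O(|I|^2+|I||\mathbf a|), \tag{II.3}$$

where $P=\partial I/\partial v$ on $\mathcal T$. As in the theory of small impulsive transfers [7], we measure a change $J$ of $I$ by

$$\|J\|:=\min\Big\{\sum_l|\mathbf a_l| \;:\; J=\sum_lP(\theta^l)\mathbf a_l,\ \theta^l\in\mathbb T^d\Big\}.$$

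Appendix A shows that this is a norm and that at most $2n$ terms are needed.

### C. The target set

The target $\mathcal C_\epsilon$ is the closed ball of radius $\epsilon\ge0$, in position and velocity, about a point $x^*=(\theta^*,0)$ of $\mathcal T$. We write $\theta^*=b\nu+(0,\beta)$ with $b\in[0,1)$ and $\beta\in\mathbb T^{d-1}$.

Let $D_\epsilon$ be the image of the centred ball of radius $\epsilon$ under the differential of $I$ at $x^*$. It is compact, convex and symmetric. For small $\epsilon$, Taylor's formula gives:

- **(T1)** Every $(\theta,I)\in\mathcal C_\epsilon$ has $|\theta-\theta^*|\le C(\epsilon+|I|)$ and $\operatorname{dist}(I,D_\epsilon)\le C\epsilon^2$.
- **(T2)** Every point of $D_\epsilon$ is within $C\epsilon^2$ of the $I$-coordinate of some point of $\mathcal C_\epsilon$.

Throughout, $c$ and $C$ are positive constants. They may depend on the model, the torus and $x^*$, but not on $\epsilon$ or on the flight time.

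## III. Optimal Control Problem

### A. Pareto optimality

Let $\mathcal Y_\epsilon$ be the closure of the set of pairs $(\Delta,t_f)$ attained by admissible transfers to $\mathcal C_\epsilon$. Taking the closure spares us an existence assumption, since the velocity set of (II.1) is not convex.

**Definition III.1.** A pair in $\mathcal Y_\epsilon$ is *Pareto optimal* if no other pair in $\mathcal Y_\epsilon$ is at most as large in both entries. The set of second entries of Pareto optimal pairs is denoted $\mathcal P_\epsilon$. We put

$$F_\epsilon(T):=\min\{\Delta:(\Delta,t)\in\mathcal Y_\epsilon,\ t\le T\},\qquad \min\emptyset:=\infty .$$

The weakly optimal curve of [2] corresponds to the graph of $F_\epsilon$ with its jumps filled in.

A coasting spacecraft has the correct first angle at the times $t_k:=k+b$. At these times it misses the other angles by

$$y_k\equiv\beta-k\alpha \pmod{\mathbb Z^{d-1}},\qquad y_k\in[-\tfrac12,\tfrac12)^{d-1}.$$

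**Definition III.2.** *Revolution $k$* is the interval $[t_k-\frac12,t_k+\frac12]$. The number of revolutions $k\le T$ that meet $\mathcal P_\epsilon$ is denoted $N_\epsilon(T)$. For $k\ge1$ put

$$w_k:=|y_k|/k,\qquad W_k:=\min_{1\le j\le k}w_j .$$

An integer $k\ge2$ is a *record* if $w_k<W_{k-1}$. The number of records up to $T$ is denoted $R(T)$.

### B. Auxiliary cost function

The cheapest way to start a drift of rate $w\in\mathbb R^{d-1}$ and later stop it within tolerance costs

$$\phi_\epsilon(w):=\min\{\|J\|+\|I_*-J\| \;:\; SJ=w,\ I_*\in D_\epsilon\}.$$

This function is convex and even. Uniformly in $\epsilon$, it is Lipschitz and comparable to $|w|$.

For $d=2$, define $\kappa$ by $1/\kappa:=\max_\theta|SP(\theta)|$. Then $\min\{\|J\|:SJ=w\}=\kappa|w|$, and therefore

$$\kappa|w|\le\phi_\epsilon(w)\le2\kappa|w|=\phi_0(w),\qquad \phi_\epsilon(w')-\phi_\epsilon(w)\ge\kappa(w'-w)\quad(0<w\le w'). \tag{III.1}$$

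The last inequality follows from the first by convexity. In case 1 of Proposition II.1 we have $\kappa=2|E|/(3\alpha v_p)$, where $E$ is the specific orbital energy and $v_p$ is the inertial speed at periapsis.

The next two lemmas compare $\phi_\epsilon$ with the true cost.

**Lemma III.1.** Under Assumption II.1 there are $c,C$ with the following property. If $\epsilon<c$, $(\Delta,t)\in\mathcal Y_\epsilon$ and $\Delta(1+t)<c$, then

$$\operatorname{dist}(t\nu,\theta^*)\le C\big(\Delta(1+t)+\epsilon\big). \tag{III.2}$$

If moreover $t\ge2$ lies in revolution $k$, then

$$|t-t_k|+|y_k|\le C(\Delta k+\epsilon), \tag{III.3}$$

$$\phi_\epsilon(y_k/k)\le\Delta+C\big(\Delta^2k+\Delta/k+\epsilon/k+\epsilon^2\big). \tag{III.4}$$

*Proof.* It suffices to treat an actual transfer, because the conclusions pass to limits.

While the trajectory stays in the coordinate chart, (II.3) shows that the running maximum $M$ of $|I|$ satisfies $M\le C\Delta+CM^2t$. For small $c$, continuity gives $|I|\le2C\Delta$ on $[0,t]$, so the chart is never left. Integrating (II.3), with $\theta$ lifted to $\mathbb R^d$, gives

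$$I(s)=\int_0^sP(\theta)\mathbf a+O\big(\Delta^2(1+t)\big),\qquad \theta(s)=s\nu+B\int_0^sI+O(\Delta). \tag{III.5}$$

Together with (T1), this proves (III.2).

Now let $t\ge2$, and let $\bar I$ be the mean of $I$ over $[0,t]$. By (T1) there are an integer $j$ and a vector $y\equiv\beta-j\alpha$ such that

$$t\nu+tB\bar I=t_j\nu+(0,y)+O(\Delta+\epsilon).$$

The first coordinate gives $|t-t_j|\le C(\Delta t+\epsilon)$. Applying $\Gamma$ gives $tS\bar I=y+O(\Delta+\epsilon)$. For small $c$ we therefore have $j=k$ and $y=y_k$, which proves (III.3). It also follows that

$$S\bar I=y_k/k+O\big((\Delta+\epsilon)/k\big).$$

Choose $I_*\in D_\epsilon$ within $C\epsilon^2$ of $I(t)$. Since $\|P(\theta)\mathbf a\|\le|\mathbf a|$, splitting the first integral in (III.5) at any $s\in[0,t]$ yields

$$\|I(s)\|+\|I_*-I(s)\|\le\Delta+C(\Delta^2k+\epsilon^2).$$

By convexity the same bound holds with $\bar I$ in place of $I(s)$. Hence it bounds $\phi_\epsilon(S\bar I)$, and the Lipschitz property of $\phi_\epsilon$ gives (III.4). ∎

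**Lemma III.2.** Let Assumption II.1 hold with $\alpha$ Diophantine. There are $\gamma\in(0,\frac12]$ and $c,C$ with the following property. Suppose that $y_k\ne0$, $\epsilon k\le1$ and

$$\eta_k:=|y_k|+k^{-\gamma}+\epsilon/|y_k|\le c .$$

Then some admissible transfer to $\mathcal C_\epsilon$ has $|t_f-t_k|\le C|y_k|$ and $\Delta\le\phi_\epsilon(y_k/k)+C\eta_kw_k$.

The proof is in Appendix B.

### C. Location of the Pareto optimal times

We need some properties of typical misses. From now on $L:=\log k$.

**Lemma III.3.** For almost every $(\alpha,\beta)$, the vector $\alpha$ is Diophantine, $y_k\ne0$ for all $k\ge0$, and the following hold.

- **(G1)** For all large $k$, some $j\in[k/4,k]$ has $|y_j|^{d-1}\le L^2/k$.
- **(G2)** For all large $k$, $|y_k|^{d-1}\ge1/(kL^2)$.
- **(G3)** The set $\mathcal G$ of $k\ge2$ with $|y_k|^{d-1}\le L^3/k$ has $O(\log^5T)$ elements below $T$.
- **(G4)** If $d=2$, $k$ is large and $w_k\le L^3/k^2$, then $|w_j-w_k|\ge L^{-8}w_k$ for all $1\le j<k$.

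The proof is in Appendix C. We call such pairs *typical*. The exceptional null set does not depend on the asteroid or on the spacecraft.

For a typical pair we have $t\nu\ne\theta^*$ for all $t\ge0$. Hence (III.2) implies:

$(*)$ For each $T$ there is $c_T>0$ such that $F_\epsilon(T)\ge c_T$ whenever $\epsilon\le c_T$.

**Theorem III.1.** Let Assumption II.1 hold, let $(\alpha,\beta)$ be typical, and let $\epsilon=0$. For large $T$,

$$\frac cT\Big(\frac1{T\log^2T}\Big)^{\frac1{d-1}}\le F_0(T)\le\frac CT\Big(\frac{\log^2T}{T}\Big)^{\frac1{d-1}} .$$

The set $\mathcal P_0$ is unbounded and has finite Lebesgue measure, and $N_0(T)=O(\log^5T)$.

*Proof.* For the upper bound, apply Lemma III.2 to the index given by (G1) for $k=\lfloor T\rfloor-2$.

For the lower bound, take $(\Delta,t)\in\mathcal Y_0$ with $t\le T$. Bounded $t$ are covered by $(*)$. For large $t$, either $\Delta\ge c/(1+t)$, or (III.3) gives $\Delta\ge cw_k$ and (G2) applies.

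Thus $F_0$ is positive and tends to zero. The earliest time at which the value $F_0(T)$ is attained belongs to $\mathcal P_0$, so $\mathcal P_0$ is unbounded.

A Pareto optimal pair in a late revolution $k$ has $\Delta=F_0(t)$. The upper bound and (III.3) then give

$$|t-t_k|+|y_k|\le C(L^2/k)^{1/(d-1)} .$$

Hence $k\in\mathcal G$ and $|t-t_k|\le k^{-1/3}$. By (G3), $N_0(T)=O(\log^5T)$ and $\sum_{k\in\mathcal G}k^{-1/3}<\infty$. ∎

For two frequencies we can say exactly which revolutions occur. Put $T_\epsilon:=\epsilon^{-1}\log^{-11}(1/\epsilon)$ and $T_0:=\infty$.

**Theorem III.2.** Let Assumption II.1 hold with $d=2$, and let $(\alpha,\beta)$ be typical. There are $k_0,\epsilon_0>0$ such that the following hold whenever $0\le\epsilon\le\epsilon_0$ and $k_0\le k\le T_\epsilon$.

1. $F_\epsilon(t_k+\frac12)=\phi_\epsilon(W_k)\,\big(1+O(L^{-9})\big)$.
2. Revolution $k$ meets $\mathcal P_\epsilon$ if and only if $k$ is a record.
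3. The Pareto optimal times in revolution $k$ lie within $CL^2/k$ of $t_k$.

*Proof.* Write $\phi=\phi_\epsilon$. Let $V_k$ be the least cost of a pair of $\mathcal Y_\epsilon$ whose time lies in revolution $k$. Put $H_k:=\min_{j\le k}V_j=F_\epsilon(t_k+\frac12)$.

*Step 1.* We claim that for large $k\le T_\epsilon$,

$$\min(V_k,w_k)\le k^{-3/2}\quad\Longrightarrow\quad V_k=\phi(w_k)\big(1+O(L^{-9})\big). \tag{III.6}$$

We have $\epsilon k\le L^{-11}$. By (G2) it follows that $\epsilon/|y_k|\le L^{-9}$ and $\epsilon/k+\epsilon^2\le2L^{-9}w_k$.

If $V_k=O(k^{-3/2})$, then (III.4) gives $\phi(w_k)\le V_k(1+CL^{-9})$. If $w_k=O(k^{-3/2})$, then $\eta_k=O(L^{-9})$, and Lemma III.2 gives $V_k\le\phi(w_k)(1+CL^{-9})$. The conclusion in either case supplies the hypothesis of the other. This proves (III.6).

*Step 2.* By (G1), $W_k\le4L^2/k^2$. For $1\le j<\sqrt k$, property (G2) and $y_j\ne0$ give $w_j\ge c/(kL^2)$. The same bound holds for $V_j$ when $j<\sqrt k$: use (III.6) for large $j$, and $(*)$ for the remaining $j$.

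Hence $W_k$ is attained at an index $j\ge\sqrt k$. Since $\log j\ge L/2$, (III.6) at this index gives

$$H_k\le\phi(W_k)(1+CL^{-9})\le CL^2/k^2 .$$

It follows that $H_k$ is also attained at an index $j'\ge\sqrt k$ to which (III.6) applies. Since $\phi$ is increasing on $(0,\infty)$, we get $H_k\ge\phi(W_k)(1-CL^{-9})$. This proves statement 1.

*Step 3.* We show that $V_k<H_{k-1}$ if and only if $k$ is a record. Suppose that either condition holds. By Step 2, $\min(V_k,w_k)\le CL^2/k^2$. So (III.6) applies, and $w_k\le L^3/k^2$. By (G4) and (III.1),

$$|\phi(W_{k-1})-\phi(w_k)|\ge\tfrac14L^{-8}\max\{\phi(W_{k-1}),\phi(w_k)\}.$$

This gap exceeds the relative errors $O(L^{-9})$ in $V_k$ and $H_{k-1}$. Therefore $V_k-H_{k-1}$ has the sign of $w_k-W_{k-1}$, and both conditions hold.

*Step 4.* Let $(\Delta,t)$ be Pareto optimal with $t$ in revolution $k$. Then $\Delta\le H_{k-1}\le CL^2/k^2$, and (III.3) gives statement 3. In particular $t>t_{k-1}+\frac12$, so Pareto optimality forces $\Delta<H_{k-1}$. Hence $V_k<H_{k-1}$.

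Conversely, if $V_k<H_{k-1}$, then the earliest pair of cost $V_k$ in revolution $k$ is Pareto optimal. Together with Step 3, this proves statement 2. ∎

**Remark 1.** The proofs in this section use the target only through (T1) and (T2), with $D_\epsilon$ compact, convex and symmetric. They therefore cover two further problems.

- The target may be a single point off the torus, within $O(\epsilon^2)$ of $x^*$. In this case $D_\epsilon=\{0\}$.
- Let $d=n$ and let $P(\theta^*)$ be invertible. The spacecraft may be asked only to pass through the position of $x^*$, with any nearby velocity for which $I$ lies in a small fixed centred ball $D_0$. Here $\epsilon=0$, and for $d=2$ one has $\phi_0(w)=\kappa|w|$ for small $w$.

## IV. Counting and Results

### A. Number of records

In Sections IV-A and IV-B we take $d=2$. Let $\alpha$ be irrational, with partial quotients $a_i$ and convergents $p_i/q_i$. Let $R_i$ be the number of records in $(2q_i,2q_{i+1}]$, and let $\zeta_i$ be the fractional part of $(-1)^iq_i\beta$.

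**Lemma IV.1.** If $\alpha$ and $\beta$ are irrational, then for $i\ge1$, with an absolute constant $C$,

$$|R_i-a_{i+1}\zeta_i|\le C\big(\sqrt{a_{i+1}}+\min(a_{i+1},1/\zeta_i)\big).$$

The proof is in Appendix D.

**Theorem IV.1.** If $(\alpha,\beta)$ is random with a density, then

$$\frac{R(T)}{\log T\,\log\log T}\longrightarrow\frac6{\pi^2}\quad\text{in probability.}$$

The upper limit of the same ratio is almost surely infinite.

*Proof.* Both assertions are preserved under an absolutely continuous change of measure. We may therefore take $(\alpha,\beta)$ uniform on $[0,1]^2$. We use four classical facts.

- $\mathbb P(a_i>s)\le C/s$, uniformly in $i$ [8].
- $\sum_{i\le l}a_i/(l\log l)\to1/\log2$ in probability [9].
- $(\log q_l)/l\to\pi^2/(12\log2)$ almost surely [10].
- Almost surely, $a_{i+1}\ge i\log i\log\log i$ infinitely often (the Borel-Bernstein theorem [8]).

Given $\alpha$, each $\zeta_i$ is uniform, so $\min(a_{i+1},1/\zeta_i)$ has conditional mean $1+\log a_{i+1}$. By the first fact, the error terms in Lemma IV.1 have uniformly bounded means.

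For $i\le j$, the Fourier series of the fractional part gives

$$|\operatorname{Cov}(\zeta_i,\zeta_j\mid\alpha)|=\frac{\gcd(q_i,q_j)^2}{12\,q_iq_j}\le\frac{q_i}{12\,q_j}\le C\,2^{-(j-i)/2},$$

because $q_{i+2}\ge2q_i$. Hence $\sum_{1\le i<l}a_{i+1}\zeta_i$ has conditional variance at most $C\sum_{i\le l}a_i^2$.

The latter sum is $O(l^2)$ in probability. Indeed, $\max_{i\le l}a_i\le Ml$ with probability at least $1-C/M$, and $\mathbb E\sum_{i\le l}\min(a_i,Ml)^2\le CMl^2$. Chebyshev's inequality and the second fact now give, in probability,

$$R(2q_l)=\tfrac12\sum_{i\le l}a_i+O(l)=(1+o(1))\frac{l\log l}{2\log2}.$$

Fix $\delta\in(0,1)$ and put $l_\pm=\lfloor(1\pm\delta)\,12\pi^{-2}\log2\,\log T\rfloor$. By the third fact, $2q_{l_-}\le T\le2q_{l_+}$ with probability tending to one. Since $R$ is monotone, letting $\delta\to0$ proves the first assertion.

For the second assertion, fix $\alpha$ and restrict $i$ to the infinite set in the fourth fact. The integers $(-1)^iq_i$ are distinct. By Weyl's theorem [17], the corresponding $\zeta_i$ are equidistributed for almost every $\beta$. Thus $\zeta_i>\frac12$ infinitely often. For large such $i$, Lemma IV.1 gives $R(2q_{i+1})\ge a_{i+1}/4\ge\frac14\,i\log i\log\log i$, while $\log q_{i+1}=O(i)$. ∎

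### B. Size and height of the front

We now let the transfer problem depend measurably on a random parameter. For example, fix an ellipse about a round asteroid, draw the spin rate from any density, and draw $x^*$ uniformly on the torus.

We use the following result [12, Theorem 2.1 and Remark 2.3]. Let $\xi\in\mathbb R^2\setminus\mathbb Q^2$, and draw a direction from an absolutely continuous law. Consider the sector at the origin that is centred on this direction and has radius $T$ and area $s$. As $T\to\infty$, the probability that it contains no point of $\mathbb Z^2+\xi$ tends to a continuous function $\mathcal E(s)$, independent of $\xi$ and of the law.

The same $\mathcal E(s)$ is the limiting probability that a random interval of length $s/K$ contains none of $\sqrt1,\dots,\sqrt K$ modulo one. It is computed in [13]. In particular $\mathcal E(s)=1-s+3s^2/\pi^2$ for $0\le s\le\frac12$.

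The following theorem is our main result.

**Theorem IV.2.** Suppose that Assumption II.1 holds almost surely with $d=2$, and that $(\alpha,\beta)$ has a density.

1. As $\epsilon\to0$, the number of revolutions that meet the entire Pareto front satisfies
$$\frac{N_\epsilon(\infty)}{\log(1/\epsilon)\,\log\log(1/\epsilon)}\longrightarrow\frac6{\pi^2}\quad\text{in probability.}$$
2. For a point target, $N_0(T)/(\log T\log\log T)\to6/\pi^2$ in probability. The upper limit of this ratio is almost surely infinite.
3. For a point target and every $s>0$,
$$\lim_{T\to\infty}\mathbb P\big(T^2F_0(T)>2\kappa s\big)=\mathcal E(s).$$

*Proof.* Theorem III.2 gives $N_0(T)=R(T)+O(1)$ almost surely. Statement 2 thus follows from Theorem IV.1.

*Statement 1.* Put $\Lambda=\log(1/\epsilon)$, $M=\Lambda^{1/5}$ and $K=\lceil M/\epsilon\rceil$. Theorem III.2 gives $N_\epsilon(T_\epsilon)=R(T_\epsilon)+O(1)$, with a random constant independent of $\epsilon$. Since $\log T_\epsilon\sim\Lambda$, it suffices to show that at most $M^3$ later revolutions meet $\mathcal P_\epsilon$, with probability tending to one.

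Each of the following events has probability tending to one. It is enough to check this for uniform $(\alpha,\beta)$, where inequality (C.1) of Appendix C is available.

- Some $1\le k\le K$ has $|y_k|\le\epsilon/\sqrt M$. This follows from (C.1).
- $W_k\le M/k^2$ for all $k\in[T_\epsilon/2,K]$. Indeed, by (C.1), a dyadic interval $(Q/2,Q]$ contains an index $j$ with $|y_j|\le M/(8Q)$, except with probability $O(1/M)$. Such an index serves all $k\in[Q,2Q]$, and only $O(\log\Lambda)$ intervals are needed.
- At most $M^3$ integers $k\in[T_\epsilon,K]$ have $|y_k|\le M^2/k$. Indeed, their expected number is $O(M^2\log\Lambda)$.

Assume these events hold and that $\epsilon$ is small in terms of the random constants. The latter also has probability tending to one. By the first event, coasting reaches $\mathcal C_\epsilon$ by time $t_K$, so no later time is Pareto optimal.

Now let $(\Delta,t)$ be Pareto optimal in a revolution $k\in(T_\epsilon,K]$. Since $\mathcal Y_0\subset\mathcal Y_\epsilon$, Theorem III.2 for the point target and the second event give

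$$\Delta\le F_0(t_{k-1}+\tfrac12)\le CM/k^2 .$$

By (III.3), $|y_k|\le C(M/k+\epsilon)\le M^2/k$. The third event completes the count.

*Statement 3.* By Theorem III.2, $F_0(t_k+\frac12)/(2\kappa W_k)\to1$ almost surely. Since $F_0$ is monotone and $\mathcal E$ is continuous, it suffices to prove $\mathbb P(k^2W_k>s)\to\mathcal E(s)$. This event says that $\mathbb Z^2+(0,\beta)$ misses the triangle

$$\{(X,Y):0<X\le k,\ |Y/X-\alpha|\le s/k^2\},$$

which has area $s$. Condition on $\beta$, which is almost surely irrational, and on $\alpha$ lying in an interval of length $\delta$. For large $k$, the triangle lies between two sectors centred on the direction $(1,\alpha)$. Their radii are non-random and tend to infinity, and their areas are fixed numbers $s(1+O(\delta))$. Apply the cited result to both sectors, average over the conditioning, and let $\delta\to0$. ∎

### C. Uniform grids of final times

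Theorem III.1 shows that the Pareto optimal times are rare. The next result measures what a fixed grid loses by missing them.

**Proposition IV.1.** Let Assumption II.1 hold and fix a step $\tau>0$. For almost every $\theta^*$ and all large $T$, every pair $(\Delta,t)\in\mathcal Y_0$ with $t\in\tau\mathbb Z$ and $t\le T$ satisfies

$$\Delta\ge\frac cT\Big(\frac1{T\log^2T}\Big)^{1/d}.$$

*Proof.* The set of $\theta^*$ within $(j\log^2j)^{-1/d}$ of $j\tau\nu$ has measure $O(1/(j\log^2j))$. By the Borel-Cantelli lemma, almost every $\theta^*$ lies in only finitely many of these sets. Almost every $\theta^*$ also differs from all the points $j\tau\nu$. For such $\theta^*$, either $\Delta\ge c/(1+t)$, or (III.2) gives the bound. ∎

Thus, for almost every point-target problem with two frequencies, the true cost is $T^{-2+o(1)}$, while the best cost on the grid is at least $T^{-3/2-o(1)}$. With three frequencies the corresponding orders are $T^{-3/2+o(1)}$ and $T^{-4/3-o(1)}$. The exponents are the same for every fixed step. For $d=2$, Theorem III.2 says where the grid points should go: near the times $t_k$ with $k$ a record.

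## V. Conclusion

For rephasing on a two-frequency torus with twist, the late part of the Pareto front is typically determined by the frequency ratio and the phase of the target. The flight times of interest extend to about $1/\epsilon$, but only about $(6/\pi^2)\log(1/\epsilon)\log\log(1/\epsilon)$ revolutions carry a non-dominated transfer. This count does not depend on the gravity field, the thrust bound or the mass of the spacecraft.

The results are asymptotic. They do not cover transfers between well-separated orbits, or the particular simulation in [2]. For three frequencies we have obtained the decay exponent and a polylogarithmic bound on the count, and the sharp count remains open. So does the structure of the front inside a single revolution.

## Appendix A: Proof of Proposition II.1 and of the norm property

*Case 1.* Describe a state by its osculating ellipse, oriented with respect to the body frame, and by its mean anomaly $2\pi\theta_1$. Rotations about the spin axis act freely on the orientations. Near the circle of rotated copies of the initial ellipse, an orientation is therefore given by an angle $2\pi\theta_2$, measured against the spin, and by $2n-4$ transverse coordinates. Let $I$ consist of these transverse coordinates and of the deviations of energy and eccentricity. Shift the angles so that they vanish initially.

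Take the initial orbital period as the unit of time. Coasting is then

$$\dot I=0,\qquad \dot\theta_1=(1+\delta E/E)^{3/2},\qquad \dot\theta_2=\omega/2\pi=\alpha,$$

where $\delta E$ is the deviation of the energy. Hence $SI=3\alpha\,\delta E/(2|E|)$, which is onto. The energy changes at the rate $(v+\Omega\times r)\cdot\mathbf a$, which gives the stated value of $\kappa$.

*Case 2.* This is the usual normal form at a KAM torus [14]. Coasting is Hamiltonian, with momentum $v+\Omega\times r$. The restriction of the symplectic form to $\mathcal T$ is invariant under a minimal linear flow, so it has constant coefficients. Being exact, it vanishes.

Weinstein's neighbourhood theorem now gives symplectic coordinates in which the Hamiltonian is

$$\text{const}+\nu\cdot I+\tfrac12I\cdot B(\theta)I+O(|I|^3).$$

Let $B$ be the mean of $B(\theta)$. By the Diophantine condition, the equation $\nu\cdot\partial_\theta G=B(\theta)-B$ has a smooth solution $G$. Replacing $\theta$ by $\theta-G(\theta)I$ gives (II.2).

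The two non-degeneracy conditions are $\det B\ne0$ and $\det\begin{pmatrix}B&\nu\\ \nu^T&0\end{pmatrix}\ne0$. Each implies $\operatorname{range}B+\mathbb R\nu=\mathbb R^d$, so $S$ is onto.

*The norm.* Suppose that $\lambda^TP(\theta)=0$ for all $\theta$, and put $f=\lambda\cdot I$. Let $X=v\cdot\partial_r+g(r,v)\cdot\partial_v$ be the coasting field. By (II.2), $Xf$ vanishes to second order on $\mathcal T$. Hence on $\mathcal T$

$$0=\partial_v(Xf)=\partial_rf+X(\partial_vf)+(\partial_vg)^T\partial_vf .$$

The last two terms vanish, because $\partial_vf=0$ on the invariant set $\mathcal T$. So $df=0$ on $\mathcal T$, and $\lambda=0$.

The convex hull of $\{P(\theta)\mathbf a:\theta\in\mathbb T^d,\ |\mathbf a|\le1\}$ is therefore a compact symmetric body, and $\|\cdot\|$ is its gauge. Carathéodory's theorem bounds the number of terms. ∎

## Appendix B: Proof of Lemma III.2

For Diophantine $\alpha$ there is $\gamma\in(0,\frac12]$ such that every orbit segment of $t\mapsto t\nu$ of duration $\sqrt k$ is $Ck^{-\gamma}$-dense in $\mathbb T^d$ [15]. Put $h=k^{-\gamma}$, $\delta=w_k$ and $\eta=\eta_k$. The hypotheses give

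$$k\delta\le\eta,\qquad \sqrt k\le\eta k,\qquad \epsilon\le\eta k\delta,\qquad \epsilon^2\le\eta\delta. \tag{B.1}$$

Taking $c$ small makes $k$ large and $\epsilon$ small.

Choose $J$ and $I_*$ attaining $\phi_\epsilon(y_k/k)$. Both are $O(\delta)$. By (T2), (T1) and (B.1), there is a point $(\theta^\sharp,I^\sharp)\in\mathcal C_\epsilon$ with a lift such that

$$I^\sharp=I_*+O(\eta\delta),\qquad \theta^\sharp=t_k\nu+(0,y_k)+O(\eta k\delta).$$

*Burns.* To perform a term $P(\theta^l)\mathbf a_l$ *early*, choose $s_l\in[0,\sqrt k]$ with $s_l\nu$ within $Ch$ of $\theta^l$, and apply the acceleration $\mathbf a_l/h$ on $[s_l,s_l+h]$. To perform it *late*, do the same with $s_l\in[k-2-\sqrt k,\,k-2]$. Overlapping accelerations are added.

Fix minimal decompositions of $J$, of $I_*-J$ and of the coordinate vectors of $\mathbb R^{2n-d}$, together with their burn times. Corrections to $J$ and $I_*-J$ are expanded in the coordinate vectors, so their accelerations depend linearly on them.

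*A family of transfers.* Let $S^+$ be a right inverse of $S$. Let $\sigma\in\mathbb R$, $z\in\mathbb R^{d-1}$ and $\xi\in\mathbb R^{2n-d}$ each have norm at most $M$, where $M\eta\le1$. Perform $J+\eta\delta S^+z$ early and $I_*-J+\eta\delta(\xi-S^+z)$ late. Stop at $t=t_k+k\delta\sigma$. Since $t\ge k-1$, all burns are complete by then.

In what follows, constants do not depend on $M$. The cost satisfies

$$\Delta\le\phi_\epsilon(y_k/k)+CM\eta\delta\le C\delta,$$

and $|\mathbf a|\le C\delta/h\le Ck^{-1/2}$. Since $\Delta(1+t)\le C\eta$, the derivation of (III.5) applies. It gives $|I|\le C\delta$ and $|\theta(s)-s\nu|\le C\eta$. In particular, the trajectory is admissible when $c$ is small.

During each burn we have $P(\theta(s))=P(\theta^l)+O(\eta)$. By (III.5) and (B.1), it follows that $I(s)=J+\eta\delta S^+z+O(\eta\delta)$ for all $s\in[0,t]$ outside a set of length $O(\sqrt k)$. Consequently

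$$\theta_1(t)=t_k+k\delta\sigma+O(k\delta),$$

$$\Gamma\theta(t)=y_k+\eta k\delta z+O(\eta k\delta),$$

$$I(t)=I_*+\eta\delta\xi+O(\eta\delta).$$

*Exact arrival.* The map

$$\Psi(\sigma,z,\xi)=\Big(\frac{\theta_1(t)-\theta_1^\sharp}{k\delta},\ \frac{\Gamma(\theta(t)-\theta^\sharp)}{\eta k\delta},\ \frac{I(t)-I^\sharp}{\eta\delta}\Big)$$

is continuous. Each of its three components differs from the corresponding component of the identity by at most a constant $C_*$ independent of $M$. Take $M=C_*$ and $c\le1/M$. Then $\mathrm{id}-\Psi$ maps the parameter set into itself, and Brouwer's theorem gives a zero of $\Psi$. The corresponding transfer ends at $(\theta^\sharp,I^\sharp)$ and satisfies the stated bounds. ∎

## Appendix C: Proof of Lemma III.3

Almost every $\alpha$ is Diophantine. Let $(\alpha,\beta)$ be uniform on $\mathbb T^{d-1}\times\mathbb T^{d-1}$. For $j\ne k$, the map $(\alpha,\beta)\mapsto(y_j,y_k)$ is a surjective endomorphism of the torus. So the $y_k$ are uniform and pairwise independent, as in the classical doubly metric theory [16]. In particular, they are almost surely nonzero.

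If $Z$ counts the indices $j$ in a finite set for which $|y_j|$ is below a given threshold, then $\operatorname{Var}Z\le\mathbb EZ$. Hence

$$\mathbb P(Z=0)\le1/\mathbb EZ. \tag{C.1}$$

For (G1), take $Q=2^i$ and count the $j\in(Q/2,Q]$ with $|y_j|^{d-1}\le\log^2Q/(2Q)$. By (C.1), there is no such $j$ with probability $O(i^{-2})$, which is summable. Any such $j$ serves every $k\in[Q,2Q)$.

Property (G2) fails at $k$ with probability $O(1/(kL^2))$, which is also summable.

For (G3), the sum $\sum_{k\in\mathcal G}\log^{-5}k$ has finite expectation. It is therefore almost surely finite, which gives the bound.

For (G4), the event $w_k\le L^3/k^2$ has probability at most $2L^3/k$. Given $w_k$, each $w_j$ with $j<k$ is uniform on $[0,1/(2j)]$. It lies within $L^{-5}/k^2$ of $w_k$ with probability at most $4L^{-5}/k$. Summing over $j$, property (G4) fails at $k$ with probability at most $8/(kL^2)$. The Borel-Cantelli lemma completes the proof. ∎

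## Appendix D: Proof of Lemma IV.1

Multiply $\alpha$, $\beta$ and $p_i$ by $(-1)^i$. This leaves every $w_k$ unchanged and makes $q_i\alpha-p_i$ positive. Write $q=q_i$, $p=p_i$, $\zeta=\zeta_i\in(0,1)$ and $A=1/\big(q(q\alpha-p)\big)$. The standard inequalities for convergents [8] give

$$q_{i+1}/q<A<q_{i+1}/q+1,\qquad a_{i+1}<A<a_{i+1}+2 .$$

Represent the integer $k\ge1$ by the *point* $s=k/q$. Say that $s$ has *type* $j\in\mathbb Z$ if $j\equiv\lfloor q\beta\rfloor-kp\pmod q$. Since $\gcd(p,q)=1$, the points of any given type are the positive elements of a coset of $\mathbb Z$. For each integer $l$,

$$q(k\alpha-\beta-l)=k(q\alpha-p)-(\zeta+j),\qquad j=\lfloor q\beta\rfloor+ql-kp .$$

Hence

$$q^2w_k=\min_{j\text{ a type of }s}g_j(s),\qquad g_j(s):=\Big|\frac1A-\frac{\zeta+j}s\Big|.$$

We must count the records with $2<s\le2q_{i+1}/q$. This range lies below $2A$ and extends beyond $s_*:=\zeta A$.

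*Records with $2<s\le s_*$.* On $(0,s_*]$ we have

$$g_0=\frac\zeta s-\frac1A,\qquad g_{-1}=\frac{1-\zeta}s+\frac1A .$$

Both functions are strictly decreasing, and so is $g:=\min(g_0,g_{-1})$. Every other $g_j$ is at least $g+1/s$.

Call a point $s\in(2,s_*]$ *principal* if it has a type $j\in\{0,-1\}$ with $g_j(s)=g(s)$. Every principal point is a record, because an earlier point $s'$ has value at least $g(s')>g(s)$. The difference

$$g_0-g_{-1}=\frac2{As}\big((\zeta-\tfrac12)A-s\big) \tag{D.1}$$

changes sign at most once. So there are $s_*+O(1)=a_{i+1}\zeta+O(1)$ principal points.

Now let $s\in(2,s_*]$ be any record, with value $g_j(s)$. The interval $[s-1,s)$ contains points of both types $0$ and $-1$. Therefore

$$g_j(s)<g(s-1)\le g(s)+\frac1{s(s-1)}<g(s)+\frac2{s^2}.$$

Since $2/s^2<1/s$, this forces $j\in\{0,-1\}$. If $s$ is not principal, then $|g_0(s)-g_{-1}(s)|<2/s^2$, and (D.1) gives

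$$s\,\big|s-(\zeta-\tfrac12)A\big|<A .$$

One of the two factors is less than $\sqrt A$. So there are $O(\sqrt A)$ non-principal records.

*Records with $\max(2,s_*)<s<2A$.* Let $s$ be such a record, with value $g_j(s)$.

Suppose first that $s_*\ge2$. There is a point $s'\in(s_*-1,s_*]$ of type $0$, and

$$g_0(s')=\frac{s_*-s'}{As'}\le\frac2{As_*}.$$

Since $s$ is a record,

$$|s-(\zeta+j)A|=As\,g_j(s)<\frac{2s}{s_*}<\frac4\zeta\le2A .$$

Hence $|\zeta+j|<4$. At most eight values of $j$ occur, and each contributes at most $8/\zeta+1$ points. In this case $1/\zeta\le A/2$.

Suppose instead that $s_*<2$. A point $s'\in[s-1,s)$ of type $0$ has $g_0(s')\le\max(1/A,1/s')\le2/s$. Hence $|\zeta+j|\le s/A+s\,g_j(s)<4$. Again at most eight values of $j$ occur, and each contributes at most $2A+1$ points. In this case $A<2/\zeta$.

In both cases the second range contains $O(\min(A,1/\zeta))$ records. Adding the two ranges proves the lemma. ∎
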